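\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{introtheorem}{Theorem}
\renewcommand{\theintrotheorem}{\Roman{introtheorem}}
\newtheorem*{conda}{Condition $\mathbf A$}
\newtheorem*{condb}{Condition $\mathbf B$}
\newtheorem*{condh}{Hypothesis $\mathbf H$}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb E}
\newcommand{\Zs}{\mathscr Z}

\title{Mean Field Variational Bayesian Inference for the Gaussian Mixture
Model: a Short Proof of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bahraini and Sadeghi state that Mean Field Variational Bayesian Inference
(MFVBI) recovers the parameters of a Gaussian Mixture Model (GMM) in the large
sample limit, once a temperature parameter $\beta$ is suitably chosen. We give
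a short self-contained proof with the explicit choice $\beta=1$. The modes
converge almost surely, and the mass away from the truth is exponentially
small. The proof bounds the variational density pointwise by a likelihood
ratio and then applies the law of large numbers. The same bound shows that no
other temperature works in general, and that their reduction to Markov
matrices describes an averaged model rather than the GMM.
\end{abstract}

\noindent\textbf{keywords:} Gaussian mixture model, mean field variational
inference, consistency, partition function, free energy

\section{Introduction}

Mean Field Variational Bayesian Inference (MFVBI) replaces a posterior
distribution by the product measure nearest to it in Kullback--Leibler
divergence. It is usually much cheaper than Markov chain Monte Carlo, and the
Gaussian Mixture Model (GMM) is one of its oldest applications
\cite{Att,BKM}. The product structure discards the dependence between
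parameters and labels, so it has to be proved that the true parameters are
still recovered.

Several answers are known for the usual, untempered method. Wang and
Titterington \cite{WT} prove local convergence of the variational iteration.
Wang and Blei \cite{WB} go through a Bernstein--von Mises theorem and
$\Gamma$-convergence. The risk bounds of \cite{PBY,YPB,ZG} rest on test
functions and prior mass estimates. Tests are avoided in \cite{CA} and in the
case $\alpha<1$ of \cite{YPB}, but for a different objective, in which the
entropy of the labels is tempered together with the likelihood. Han and Yang
\cite{HY} obtain exponential tails under smoothness, information and
bracketing entropy conditions. Pham, Le and Ho \cite{PLH} find limit laws for
overfitted mixtures. These works give rates of convergence or limit laws,
which we do not pursue.

Bahraini and Sadeghi \cite{BS} approach the question through statistical
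mechanics. They restrict the parameters to a bounded set $M$ and the labels to
a set $\Zs_0$ of labellings without small classes, and they raise the joint
posterior density to a power $\beta$. If $Q$ is the resulting probability
measure, the MFVBI solution is defined by
\begin{equation}\label{mf}
q_N\times r_N\in
\argmin_{q\in\mathcal P(M),\ r\in\mathcal P(\Zs_0)}D_{KL}(q\times r\,\|\,Q).
\end{equation}
Their Theorems A--C reduce this problem to one on Markov matrices, by geodesic
convexity, Laplace approximation, $U$-statistics and a Legendre transform.
These lead to their main conclusion, Theorem D: for a suitable $\beta$, the
solution approaches the true parameters as the sample size $N$ grows.

We prove this conclusion directly. At $\beta=1$ the key step is the inequality
\[
\frac{dq_N}{d\,\mathrm{prior}}(\xi)\le e^{o(N)}\,
\frac{\text{likelihood of }\xi}{\text{likelihood of the true parameter}}.
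\]
It holds at every $\xi$, so it controls the mass and the modes at once. After
it, only the law of large numbers and identifiability are needed. We use no
tests, entropy estimates, Taylor or Laplace expansions, geodesic convexity, or
results about the exact posterior.

The ingredients are not new. Jensen's lower bound for the likelihood and our
comparison measure on labels are used, in integrated form, in
\cite{PBY,YPB}, which are the closest earlier works. The compactness argument
is Wald's \cite{Wald}, and a likelihood comparison also localizes the
variational estimator in \cite{PLH}. Pointwise bounds for mean field
optimizers of log-concave targets appear in \cite{SWGN}. The simplification
here comes from applying Jensen's bound to the optimal density itself.

Let $T$ be the set of the $K!$ relabellings of the true parameter. Conditions
$\mathbf A$ and $\mathbf B$ of \cite{BS} are in force throughout. They are
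recalled in Section~\ref{s:cond}, together with Hypothesis $\mathbf H$, which
says that the true parameter is well defined and has not been excluded from
the model.

\begin{introtheorem}\label{main}
Assume $\mathbf H$ and take $\beta=1$. Problem \eqref{mf} has a solution, and
almost surely the following holds for every choice of solutions. For each open
neighbourhood $V$ of $T$ there is $c>0$ such that, for all large $N$,
\[
q_N(M\setminus V)\le e^{-cN}
\qquad\text{and every mode of $q_N$ lies in $V$.}
\]
\end{introtheorem}

This is Theorem D of \cite{BS} with an explicit temperature. Its proof
occupies Sections \ref{s:mf}--\ref{s:main}, with one borderline case in the
appendix. It does not use the reduction to Markov matrices, and that reduction
is in fact not valid for the GMM. The next theorem makes this precise. The
maps $\mathfrak M,\mathfrak N$ and the reduced free energy $\Psi$ of
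\cite{BS} are recalled in Section~\ref{s:red}.

\begin{introtheorem}\label{second}
Assume $\mathbf H$ and $K\ge2$.
\begin{itemize}
\item[(a)] $\mathfrak M(A)\in T$ if and only if $A$ is a permutation matrix.
At no $\beta>0$ does the reduced system $\mathfrak M(B)=m$,
$\mathfrak N(m)=B$ have a solution with $m\in T$.
\item[(b)] Consider the averaged model of Section~\ref{s:red}, and suppose
that its free energy has a minimizer that is admissible in the sense of
Section~\ref{s:adm}. Almost surely, every limit point $m$ of its modes solves
the reduced system, with $B$ a critical point of $\Psi$.
\item[(c)] There is a GMM for which both conclusions of Theorem~\ref{main}
fail at every fixed $\beta\ne1$. For $\beta<1$ close to $1$, its modes
converge almost surely, up to relabelling, to a point whose only preimage
under $\mathfrak M$ is an interior matrix that is not critical for $\Psi$.
\end{itemize}
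\end{introtheorem}

Part (a) contains Theorem C of \cite{BS}, and shows that the limit in
Theorem~\ref{main} does not satisfy the system in their Theorem B. Part (c)
contradicts their Theorem A, if its hypothesis is read as a condition on the
limit of the modes. Part (b) identifies a model for which that theorem holds.

\section{Notation for the GMM}

A parameter $\xi=(\pi_k,\mu_k,\Lambda_k)_{k=1}^K$ lists the weights, means and
precision matrices of $K$ Gaussian components on $\mathbb R^P$. Put
\[
w_k(\xi,x)=\pi_k\,\mathcal N(x\,|\,\mu_k,\Lambda_k^{-1}),\qquad
p_\xi(x)=\sum_{k=1}^K w_k(\xi,x).
\]
The data $x_1,x_2,\dots$ are independent with density $p_{\tilde\xi}$, and
$\E$ denotes expectation over $X\sim p_{\tilde\xi}$. A labelling is an element
$z$ of $\Zs=\{1,\dots,K\}^N$, and $N_k(z)$ is the size of its $k$th class. We
write
\[
L(\xi,z)=\prod_{n=1}^N w_{z_n}(\xi,x_n),\qquad
S_N=\sum_{n=1}^N(1+|x_n|^2).
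\]
By the strong law, $S_N/N$ has a finite limit almost surely.

\section{Constraints on the Model}\label{s:cond}

\begin{conda}
For some $R>0$, the parameter space $M$ consists of the $\xi$ with positive
weights, $|\mu_k|\le R$, and $\Lambda_k$ within Rao--Fisher distance $R$ of
the identity.
\end{conda}

\begin{condb}
The label space is $\Zs_0=\{z:\min_kN_k(z)\ge\lambda_0\}$, where
$\lambda_0=\lambda_0(N)$ is an integer with $l_0N\le\lambda_0\le N/K$ for some
constant $l_0>0$.
\end{condb}

Our $M$ differs from that of \cite{BS} by a null set. Its Riemannian volume
$\omega$ is finite. Its closure $\overline M$, on which weights may vanish, is
compact.

The prior has density $p(\xi)=p_0(\mu,\Lambda)\prod_k\pi_k^{a_k-1}$ with
respect to $\omega$, where $a_k>0$ and $p_0$ is bounded. This includes the
normal, Wishart and Dirichlet priors of \cite{BS}, cut off to $M$. For
$\beta>0$ such that $p^\beta$ is integrable, define probability measures on
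$M$ and on $M\times\Zs_0$ by
\[
\Pi(d\xi)\propto p(\xi)^\beta\,\omega(d\xi),\qquad
Q(d\xi,z)\propto L(\xi,z)^\beta\,\Pi(d\xi).
\]
Then $Q$ is the measure with density proportional to
$e^{-\beta\lambda_0\Phi}$ in the notation of \cite{BS}. A \emph{mode} of $q$
is a maximum point of $dq/d\omega$.

\begin{condh}
The true parameter $\tilde\xi$ lies in the interior of $M$ and in the support
of the prior, its $K$ Gaussian components are distinct, and
$\limsup_N\lambda_0/N\le\min_k\tilde\pi_k$.
\end{condh}

These requirements are tacit in \cite{BS}. The last one cannot be weakened:
by \eqref{weights} below, at any temperature all weights of a mode are at
least $\lambda_0/N-O(1/N)$.

\section{The Mean Field Variational Problem}\label{s:mf}

Keeping $\beta$ general costs nothing until Section~\ref{s:main}. For
$r\in\mathcal P(\Zs_0)$ put
\[
G_r(\xi)=\sum_{z:\,r(z)>0}r(z)\log\frac{L(\xi,z)^\beta}{r(z)},\qquad
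W(r)=\int_Me^{G_r}d\Pi,\qquad dq_r=\frac{e^{G_r}}{W(r)}\,d\Pi .
\]
For fixed data, $G_r(\xi)$ is finite, continuous in $r$, and bounded above
uniformly in $(r,\xi)$. So $W$ is positive and continuous on a compact
simplex. Up to an additive constant, $D_{KL}(q\times r\|Q)$ equals
\[
D_{KL}(q\|\Pi)-\int G_r\,dq=D_{KL}(q\|q_r)-\log W(r).
\]
Hence solutions of \eqref{mf} exist, and they are characterized by
\begin{equation}\label{sol}
W(r_N)=\max_rW(r),\qquad
f_N:=\frac{dq_N}{d\Pi}=\frac{e^{G_{r_N}}}{W(r_N)}.
\end{equation}

We also need that $f_N$ is not small at a mode $m$. As a function of the
weights, $dq_N/d\omega$ is proportional to
$\prod_k\pi_k^{\beta(\bar N_k+a_k-1)}$, where $\bar N_k\ge\lambda_0$ is the
mean of $N_k$ under $r_N$. For large $N$ the weights of $m$ are therefore
\begin{equation}\label{weights}
\pi_k=\frac{\bar N_k+a_k-1}{N+\sum_j(a_j-1)}\ge\frac{l_0}2 ,
\end{equation}
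so $p(m)$ is bounded. The maximum of a probability density on $M$ is at least
$1/\omega(M)$. Thus, for large $N$,
\begin{equation}\label{mode}
f_N(m)\ge c_0,\qquad\text{with $c_0>0$ independent of $N$ and $m$.}
\end{equation}

\section{MFVBI and the Marginal Partition Function}\label{s:Z}

Define the marginal partition function by summing over all labellings:
\[
Z(\xi)=\sum_{z\in\Zs}L(\xi,z)^\beta
=\prod_{n=1}^N\sum_{k=1}^Kw_k(\xi,x_n)^\beta .
\]
At $\beta=1$ it is the likelihood. Jensen's inequality bounds the numerator in
\eqref{sol}:
\begin{equation}\label{up}
e^{G_r(\xi)}\le Z(\xi)\qquad\text{for all $r$ and $\xi$.}
\end{equation}

To bound the denominator, fix $\xi^*\in M$ in the support of $\Pi$. Let
$\rho(z)=L(\xi^*,z)^\beta/Z(\xi^*)$, a probability on $\Zs$, and let $r^*$ be
$\rho$ conditioned on $\Zs_0$. The ratio $L(\xi^*,z)^\beta/r^*(z)$ is constant
on $\Zs_0$, so
\[
e^{G_{r^*}(\xi^*)}=\rho(\Zs_0)Z(\xi^*).
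\]
Now $\log w_k(\xi,x)$ is a quadratic polynomial in $x$ whose coefficients are
continuous on $M$. Given $\varepsilon>0$, there is thus a neighbourhood $U$ of
$\xi^*$, independent of $N$ and of the data, such that
\begin{equation}\label{cont}
\beta\,|\log w_k(\xi,x)-\log w_k(\xi^*,x)|\le\varepsilon(1+|x|^2)
\qquad\text{for all $\xi\in U$, $k$, $x$.}
\end{equation}
On $U$ we then have $G_{r^*}\ge G_{r^*}(\xi^*)-\varepsilon S_N$, whence
\begin{equation}\label{low}
W(r_N)\ge W(r^*)\ge\Pi(U)\,e^{-\varepsilon S_N}\rho(\Zs_0)Z(\xi^*).
\end{equation}
Dividing \eqref{up} by \eqref{low} gives the key inequality.

\begin{theorem}\label{dom}
Every solution of \eqref{mf} satisfies, at every $\xi\in M$,
\[
f_N(\xi)\le\frac{e^{\varepsilon S_N}}{\Pi(U)\,\rho(\Zs_0)}\cdot
\frac{Z(\xi)}{Z(\xi^*)}.
\]
\end{theorem}

\section{Free Energy of the Marginal Partition Function}\label{s:F}

\subsection{The Law of Large Numbers}

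Put $\ell(\xi,x)=\log\sum_kw_k(\xi,x)^\beta$ and define the free energy
\[
F_\beta(\xi)=-\E\,\ell(\xi,X).
\]
Up to scale, this is the population objective of deterministic annealing EM
\cite{UN}. The function $\ell$ is continuous on
$\overline M\times\mathbb R^P$. Since some weight is at least $1/K$, it
satisfies $|\ell(\xi,x)|\le C(1+|x|^2)$. So $F_\beta$ is continuous on
$\overline M$. Moreover, almost surely,
\begin{equation}\label{lln}
\sup_{\xi\in\overline M}\Big|\frac1N\log Z(\xi)+F_\beta(\xi)\Big|\to0 .
\end{equation}
Indeed, let
$h_\delta(x)=\sup_{|\xi-\xi'|\le\delta}|\ell(\xi,x)-\ell(\xi',x)|$. Apply the
strong law to $h_\delta$, and to $\ell(\xi',\cdot)$ for $\xi'$ in a finite
$\delta$-net of $\overline M$. This bounds the upper limit in \eqref{lln} by
$2\,\E h_\delta(X)$, which tends to $0$ with $\delta$ by dominated
convergence.

\subsection{The Cost of Condition B}\label{s:adm}

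Under $\rho$ the labels are independent, and $z_n=k$ with probability
$\tau_k(x_n)$, where
\[
\tau_k(x)=\frac{w_k(\xi^*,x)^\beta}{\sum_jw_j(\xi^*,x)^\beta}.
\]
So $N_k/N$ has $\rho$-variance at most $1/N$, and its $\rho$-mean tends almost
surely to $\bar\tau_k:=\E\tau_k(X)$. Call $\xi^*\in M$ \emph{admissible} if it
lies in the support of $\Pi$ and
\[
\limsup_N\lambda_0/N\le\min_k\bar\tau_k .
\]
For such a point, almost surely,
\begin{equation}\label{cost}
\rho(\Zs_0)=e^{-o(N)}.
\end{equation}
When the inequality is strict, Chebyshev's inequality even gives
$\rho(\Zs_0)\to1$. The case of equality is in Appendix~\ref{app}.

\begin{theorem}\label{conc}
Let $\xi^*$ be admissible. Almost surely, the following holds for every choice
of solutions and every closed set $\Gamma\subset\overline M$ on which
$F_\beta>F_\beta(\xi^*)$. There is $c>0$ such that, for large $N$,
$q_N(\Gamma)\le e^{-cN}$ and $\Gamma$ contains no mode of $q_N$.
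\end{theorem}

\begin{proof}
Insert \eqref{lln} and \eqref{cost} in Theorem~\ref{dom}. Since $S_N=O(N)$ and
$\varepsilon$ is arbitrary,
\[
\frac1N\log f_N(\xi)\le F_\beta(\xi^*)-F_\beta(\xi)+o(1)
\qquad\text{uniformly on }M.
\]
By compactness, $F_\beta\ge F_\beta(\xi^*)+2c$ on $\Gamma$ for some $c>0$. So
$f_N\le e^{-cN}$ on $\Gamma\cap M$ for large $N$. Integrating against $\Pi$
gives the first claim, and \eqref{mode} gives the second.
\end{proof}

\section{The Main Theorem and the Reduced Equation}

\subsection{Proof of Theorem \ref{main}}\label{s:main}

Take $\beta=1$ and $\xi^*=\tilde\xi$. Then
$\bar\tau_k=\int w_k(\tilde\xi,x)\,dx=\tilde\pi_k$, so $\tilde\xi$ is
admissible. Also
\[
F_1(\xi)-F_1(\tilde\xi)=D_{KL}(p_{\tilde\xi}\,\|\,p_\xi),
\]
which is positive unless $p_\xi=p_{\tilde\xi}$.

That equality forces $\xi\in T$, by the following classical argument
\cite{Tei,YS}. On a generic line $x=tv$, finitely many distinct Gaussian
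densities become positive multiples of $e^{-at^2+bt}$ with distinct pairs
$(a,b)$. In a nontrivial linear combination, one term dominates as
$t\to+\infty$, so the densities are linearly independent. Hence each of the
$K$ true components occurs in $\xi$ with its true weight, and $\xi\in T$.

Theorem~\ref{conc} with $\Gamma=\overline M\setminus V$ completes the proof.
\qed

\medskip
As in \cite{BS}, a solution means a minimizer in \eqref{mf}. The theorem
cannot extend to all solutions of the stationarity equations. For a symmetric
product prior and $r$ uniform on $\Zs_0$, the pair $(q_r,r)$ is stationary at
every $\beta$. The components are independent and identically distributed
under $q_r$, so $q_r$ cannot concentrate on $T$ when $K\ge2$.

\subsection{The Reduced Equation: Proof of Theorem \ref{second}}\label{s:red}

Nothing in this subsection is needed for Theorem~\ref{main}. Let $\mathcal A$
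be the set of nonnegative $K\times K$ matrices with column sums $1$. Let
$\E_j$ be expectation under the $j$th true component, and put
$\hat w_k(\xi,j)=\exp\E_j\log w_k(\xi,X)$. Normalized per data point and in
the limit $N\to\infty$, the energy and entropy terms of \cite{BS} are
\[
\phi_A(\xi)=-\sum_{k,j}\tilde\pi_jA_{kj}\log\hat w_k(\xi,j),\qquad
\psi(A)=\frac1\beta\sum_{k,j}\tilde\pi_jA_{kj}\log A_{kj}.
\]
They define
\begin{gather*}
\mathfrak M(A)=\argmin_{\xi\in M}\phi_A(\xi),\qquad
\mathfrak N(\xi)=\argmin_{A\in\mathcal A}\big(\phi_A(\xi)+\psi(A)\big),\\
\Psi(A)=\inf_{\xi\in M}\phi_A(\xi)+\psi(A).
\end{gather*}
Minimizing $\phi_A$ is Gaussian maximum likelihood, that is, moment matching.
With $t_k=(\mu_k,\Lambda_k^{-1}+\mu_k\mu_k^T)$, an interior point $\xi$ of $M$
equals $\mathfrak M(A)$ exactly when
\begin{equation}\label{mom}
\pi_k=\sum_jA_{kj}\tilde\pi_j,\qquad
\pi_kt_k=\sum_jA_{kj}\tilde\pi_j\tilde t_j\qquad\text{for all }k.
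\end{equation}
Jensen's inequality in each column gives
\begin{equation}\label{soft}
\begin{gathered}
\mathfrak N(\xi)_{kj}=\frac{\hat w_k(\xi,j)^\beta}{\sum_i\hat w_i(\xi,j)^\beta}>0,\\
\beta\min_A\big(\phi_A(\xi)+\psi(A)\big)
=-\sum_j\tilde\pi_j\log\sum_k\hat w_k(\xi,j)^\beta=:\hat F_\beta(\xi).
\end{gathered}
\end{equation}

\begin{proof}[Proof of (a)]
By \eqref{mom}, $\mathfrak M$ maps permutation matrices into $T$. Conversely,
let $\mathfrak M(A)\in T$, and permute the rows so that
$\mathfrak M(A)=\tilde\xi$. Expanding the square and using \eqref{mom},
\[
\sum_{k,j}A_{kj}\tilde\pi_j|\tilde t_j-\tilde t_k|^2
=\sum_j\tilde\pi_j|\tilde t_j|^2-\sum_k\tilde\pi_k|\tilde t_k|^2=0 .
\]
The $\tilde t_j$ are distinct, so $A$ is the identity. By \eqref{soft},
$\mathfrak N(m)$ is never a permutation matrix, which gives the second claim.
\end{proof}

The permutation matrices are the vertices of $\mathcal A$ with no empty class.
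The other vertices are excluded by Condition $\mathbf B$, so (a) is the vertex
criterion of \cite[Theorem C]{BS}.

The \emph{averaged model} is obtained by replacing $w_k(\xi,x_n)$ with
$\hat w_k(\xi,j_n)$, where $j_n$ is the true class of $x_n$. The argument of
\cite{BS} makes this replacement in every term of the partition function. The
law of large numbers justifies it for a labelling fixed in advance, but not
for all labellings at once.

\begin{proof}[Proof of (b)]
Sections \ref{s:mf}--\ref{s:F} apply with the independent data $j_n$ and the
functions $\hat w_k$. Indeed, $\hat w_k$ is $\pi_k$ times a positive
continuous function of $(\mu_k,\Lambda_k)$, and \eqref{cont} and the growth
bounds are immediate because $j$ takes finitely many values. The free energy
is now $\hat F_\beta$.

By \eqref{weights} and Theorem~\ref{conc}, a limit point $m$ of modes lies in
$M$ and minimizes $\hat F_\beta$. Put $B=\mathfrak N(m)$. By \eqref{soft},
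$B$ is interior and $(B,m)$ minimizes $\phi_A(\xi)+\psi(A)$ jointly. So $m$
minimizes $\phi_B$, which gives the reduced system. Finally,
\[
\Psi(B)\le\Psi(A)\le\phi_A(m)+\psi(A)\qquad\text{for all }A\in\mathcal A,
\]
with equality at $A=B$. The right side is smooth near $B$ and minimal at $B$.
Hence $\Psi$ is differentiable at $B$ with derivative zero.
\end{proof}

\begin{proof}[Proof of (c)]
Take $P=1$, $K=2$, $R=2$, $\lambda_0=\lceil N/4\rceil$, a constant prior
density, and
\[
p_{\tilde\xi}=\tfrac12\mathcal N(\cdot\,|\,1,1)+\tfrac12\mathcal N(\cdot\,|-1,1).
\]
Let $\xi(b,v)$ have equal weights, means $\pm b$ and both variances $v$, so
that $\tilde\xi=\xi(1,1)$. Every such point of $M$ is admissible, since
$\bar\tau_1=\bar\tau_2=\frac12$ by symmetry. As $\E X^2=2$,
\begin{equation}\label{ex}
F_\beta(\xi(b,v))=\frac\beta2\log v+\frac{\beta(2+b^2)}{2v}
-\E\log\cosh\frac{\beta bX}{v}+\mathrm{const}.
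\end{equation}
The function $g(u)=\E[X\tanh(uX)]$ is strictly increasing, and the critical
points of \eqref{ex} are the solutions of
\begin{equation}\label{crit}
b=g(\beta b/v),\qquad v=2-b^2 .
\end{equation}
Since $\tilde\xi$ minimizes $F_1$, we have $g(1)=1$. For $\beta\ne1$, then,
$g(\beta)\ne1$ and $\tilde\xi$ is not critical. So some admissible $\xi^*$ has
$F_\beta(\xi^*)<F_\beta(\tilde\xi)$. By Theorem~\ref{conc}, a small closed
neighbourhood of $T$ eventually has exponentially small mass and contains no
mode. This proves the first claim.

For the second, note that $F_\beta(\xi)$ is jointly continuous in
$(\beta,\xi)$ and smooth near $(1,\tilde\xi)$. The Hessian of $F_1$ at
$\tilde\xi$, in all five parameters, is the Fisher information. A null
direction would give an identity $u_1(x)e^x+u_2(x)e^{-x}=0$, where the
polynomial $u_k$ is the derivative of $\log w_k$ in that direction. This forces
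$u_1=u_2=0$, so the direction is zero and the Hessian is positive definite.

For $\beta$ near $1$, therefore, $F_\beta$ is strictly convex on a fixed
neighbourhood of $\tilde\xi$. By compactness, all its minimizers on
$\overline M$ are close to $T$. So it has a unique minimizer $\xi_\beta$ up to
relabelling, and $\xi_\beta\to\tilde\xi$ as $\beta\to1$. Reflecting $x$ and
exchanging the labels preserves $F_\beta$ and fixes $\tilde\xi$. By
uniqueness, $\xi_\beta=\xi(b,v)$, with $b>0$ and \eqref{crit}. By
Theorem~\ref{conc}, the modes converge to $\xi_\beta$ up to relabelling.

Now let $\beta<1$. By \eqref{ex}, $F_\beta-\beta F_1$ depends on $(b,v)$ only
through $u=b/v$, and its derivative is $\beta(g(u)-g(\beta u))>0$ for $u>0$.
We have $F_\beta(\xi_\beta)<F_\beta(\tilde\xi)$ and
$F_1(\xi_\beta)\ge F_1(\tilde\xi)$. Hence $b/v<1$, and $v=2-b^2$ gives
$0<b<1$. For $s\le1$ near $1$, \eqref{mom} gives
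\[
\mathfrak M(A_s)=\xi(s,2-s^2),\qquad
A_s=\frac12\begin{pmatrix}1+s&1-s\\1-s&1+s\end{pmatrix}.
\]
So $\xi_\beta=\mathfrak M(A_b)$, with $A_b$ interior. There is no other
preimage, because the weights and means in \eqref{mom} determine $A$. However,
$\phi_{A_s}(\mathfrak M(A_s))=\frac12\log(2-s^2)+\mathrm{const}$, and
therefore
\[
\frac{d}{ds}\Psi(A_s)\Big|_{s=b}=\frac{\artanh b}{\beta}-\frac{b}{2-b^2}>0,
\]
since $\artanh b>b>b/(2-b^2)$. Thus $A_b$ is not critical.
\end{proof}

The bias for $\beta>1$ is a finite temperature analogue of the known bias of
classification maximum likelihood \cite{BW}.

\section{Conclusion}

Consistency of MFVBI for the GMM follows from one pointwise bound. Jensen's
inequality controls the numerator of the optimal density, and a single
comparison measure controls its denominator. The resulting free energy
$F_\beta$ is, at $\beta=1$, a Kullback--Leibler divergence from the truth plus
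a constant. This gives the main conclusion of \cite{BS} without a reduction to
Markov matrices, and $\beta=1$ is the only fixed temperature that works for
every mixture.

\appendix
\section{The Borderline Case of Condition B}\label{app}

We prove \eqref{cost} for any admissible $\xi^*$. Choose integers
$n_k\ge\lambda_0$ with $\sum_kn_k=N$ and $n_k/N\to\bar\tau_k$. To obtain them,
round the numbers $N\bar\tau_k$ keeping their sum, then move $o(N)$ units from
entries above $\lambda_0$ to entries below it. This is possible because
$K\lambda_0\le N$ and $\lambda_0\le N\bar\tau_k+o(N)$.

Fix $\delta\in(0,1)$ and put $J=\lfloor\delta N\rfloor$. Among
$z_{J+1},\dots,z_N$, the number of labels equal to $k$ has $\rho$-mean
$(1-\delta)\bar\tau_kN+o(N)$ and variance at most $N$. Since
$\bar\tau_k>0$, Chebyshev's inequality shows that, with $\rho$-probability
tending to $1$, this number is at most $n_k$ for every $k$.

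Each such string can be completed, by some choice of $z_1,\dots,z_J$, to a
labelling with class sizes exactly $n_k$, which lies in $\Zs_0$. As
$\log\tau_k(x)\ge-C(1+|x|^2)$, that choice has probability at least
$e^{-CS_J}$. By independence, $\rho(\Zs_0)\ge\frac12e^{-CS_J}$ for large $N$.
Finally $S_J/N\to\delta\,\E(1+|X|^2)$, and $\delta$ is arbitrary. \qed

\end{document}
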